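# Block versus Variable-at-a-time Acceptance in Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampler that proposes a new value for each of $d$ components may test the candidates together or one at a time. A joint test is thought to be of little use when the components of the target are independent. We determine how far this belief can fail, for arbitrary square integrable functions and arbitrary proposals that each depend only on their own component. Our criterion is the asymptotic variance plus the variance under the target.

For independent components there are three answers. Under Barker's acceptance rule a variable-at-a-time sweep never loses, and no rule that anywhere exceeds Barker's has this property. Under the Metropolis-Hastings rule, the component-wise independence sampler loses at most a factor of 2, as does the random scan (per $d$ updates) with any proposals, and 2 is sharp. A deterministic Metropolis-Hastings sweep with general proposals can lose a factor of order $\sqrt d$, and no more. For a continuous positive density with two dependent components, the worst-case loss of the random scan is exactly $\max\{2,\varepsilon^{-1/2}\}$, where $\varepsilon$ is the infimum of the cross ratios of the target.

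## 1 Introduction

Suppose $\pi$ is a positive probability density on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$, $d\ge2$, with respect to a product $\mu$ of $\sigma$-finite measures. Each $\mathsf X_i$ is a Borel subset of a Euclidean space. Let $p_i(x_i,\cdot)$ be a proposal density on $\mathsf X_i$. Throughout, $p_i$ may depend on the current value of the $i$th component but not on the others. Put $p(x,y)=\prod_i p_i(x_i,y_i)$. From the state $x$, the *block* sampler $P_{block}$ proceeds as follows.

1. Draw $y_i\sim p_i(x_i,\cdot)$ independently for $i=1,\ldots,d$.
2. Compute $r=\pi(y)p(y,x)/\{\pi(x)p(x,y)\}$.
3. Move to $y$ with probability $a(r)$, and otherwise remain at $x$.

The *acceptance rule* $a:[0,\infty)\to[0,1]$ is measurable, with $a(0)=0$ and $a(r)=r\,a(1/r)$. Our default is the Metropolis-Hastings rule $\min\{1,r\}$. A superscript $a$ indicates a general rule, and a superscript $B$ the rule $r/(1+r)$ of Barker (1965).

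The same candidates can be tested separately. Let $P_i$ be the update that proposes and tests only the $i$th component. These updates are combined by *composition*, $P_{comp}=P_1\cdots P_d$, or by *simple mixing*, $P_{mix}=d^{-1}\sum_iP_i$. When the proposals are state-independent, $P_{block}$ is the Metropolis-Hastings independence sampler (MHIS) and $P_{comp}$ is the component-wise independence sampler (CWIS).

Neath and Jones (2009) record the guideline that a block update may offer no advantage when the components of $\pi$ are weakly correlated; see also Johnson et al. (2013). They run the MHIS and the CWIS with the same proposals on a target with independent components. Their convergence bounds for the two chains coincide in that case, while their simulation strongly favors the CWIS. This suggests a question. *With independent components and the same proposals, can the block sampler ever win, and by how much?*

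The ordering of Peskun (1973) does not decide the matter. Composition makes partial moves that are unavailable to the block sampler. The block sampler, in turn, can pay for a bad candidate in one component with a good candidate in another.

For a reversible kernel $P$ and $g\in L^2(\pi)$, let $\sigma^2(g,P)=\lim_n n\operatorname{Var}(\bar g_n)\in[0,\infty]$, where $\bar g_n$ is the ergodic average along the stationary chain. Set
$$v(g,P)=\sigma^2(g,P)+\operatorname{Var}_\pi g .$$
Both $P_{block}$ and $P_{mix}$ are reversible. If the components are independent, $P_{comp}$ is a tensor product and is reversible too. Let $K_{mix}(\pi)$, and for independent components $K_{comp}(\pi)$, be the least constants such that, for all proposals and all $g$,
$$d^{-1}v(g,P_{mix})\le K_{mix}(\pi)\,v(g,P_{block}),\qquad v(g,P_{comp})\le K_{comp}(\pi)\,v(g,P_{block}).$$
The factor $d^{-1}$ equalizes the number of candidates used. For every target with independent, atomless components we prove
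$$K_{mix}(\pi)=2,\qquad \tfrac14\sqrt d<K_{comp}(\pi)\le2\sqrt d+4 .$$
For state-independent proposals the constant for composition falls to exactly 2. Under Barker's rule composition never loses. The upper bounds do not require atomless components.

Earlier comparisons are of a different kind. Liu et al. (1994) and Roberts and Sahu (1997) study blocking in Gibbs samplers, where the candidates change with the blocks. Neal and Roberts (2006) and Lee and Neal (2018) study how many components to update at once, using high-dimensional limits for particular families of proposals. Qin et al. (2025) compare Metropolised updates with exact Gibbs updates, while Kwon et al. (2026) and Kwon (2026) compare deterministic and random scans. The closest result we know is the pseudo-marginal ordering of Andrieu and Vihola (2015). Its Jensen argument shows that, for independent components, a joint test cannot help when $g$ depends on one component only. We know of no earlier comparison covering all functions and all proposals.

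Section 2 reduces the problem to chains on a discrete cube and treats independent components. Section 3 treats simple mixing for dependent components. Section 4 contains two examples, and Appendix A proves the bounds of order $\sqrt d$.

## 2 Asymptotic variance under variable-at-a-time acceptance

### 2.1 Basic technique: Reduction to the cube

The Dirichlet form of $P$ is $\mathcal E(h,P)=\frac12E[\{h(X^{(1)})-h(X^{(0)})\}^2]$, with $X^{(0)}\sim\pi$. We abbreviate the forms of our samplers to $\mathcal E_{block}$, $\mathcal E_{comp}$ and $\mathcal E_i$. The form of $P_{mix}$ is $d^{-1}\sum_i\mathcal E_i$. The first lemma is standard; see Caracciolo et al. (1990).

**Lemma 1.** *Let $P$ and $P'$ be reversible and let $\kappa\ge1$. If $\mathcal E(\cdot,P)\le\kappa\,\mathcal E(\cdot,P')$, then $v(\cdot,P')\le\kappa\,v(\cdot,P)$. Otherwise some $g$ satisfies both $v(g,P')>\kappa\,v(g,P)$ and $\sigma^2(g,P')>\kappa\,\sigma^2(g,P)$.*

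*Proof.* If $e_g$ is the spectral measure of $g-E_\pi g$, then
$$v(g,P)=\int\frac{2\,e_g(d\lambda)}{1-\lambda}=2\sup_{h\in L^2(\pi)}\{2\operatorname{Cov}_\pi(g,h)-\mathcal E(h,P)\}.\tag{1}$$
Rescaling $h$ gives the first claim. Now suppose $\mathcal E(h,P)>\kappa\,\mathcal E(h,P')$ and put $g=h-Ph$. Then $v(g,P)=2\mathcal E(h,P)$, while the test function $\kappa h$ in (1) gives $v(g,P')>2\kappa\,\mathcal E(h,P)$. The inequality for $\sigma^2$ follows because $\kappa\ge1$. □

A *cube sampler* has a target $\nu$ on $\{-1,1\}^d$, and its proposal for each component is always to change the sign. We write $\mathcal D_{block}$, $\mathcal D_{comp}$ and $\mathcal D_i$ for the Dirichlet forms of cube samplers.

Any pair $x,y\in\mathsf X$ spans a box. Its vertex $z^s$, for $s\in\{-1,1\}^d$, has $i$th entry $x_i$ if $s_i=1$ and $y_i$ if $s_i=-1$. Define
$$w(s)=\pi(z^s)\,p(z^s,z^{-s}),\qquad T=\sum_sw(s),\qquad \Lambda(dx,dy)=2^{-d}\,T\,\mu(dx)\mu(dy).$$
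When $T>0$ put $\nu_{x,y}=w/T$. For a function $h$ on $\mathsf X$ put $h_{x,y}(s)=h(z^s)$.

**Lemma 2.** *The measure $\Lambda$ is a probability. For every acceptance rule, and with $\bullet$ standing for $block$, $comp$ or $i$,*
$$\mathcal E^a_\bullet(h)=\int\mathcal D^a_\bullet(h_{x,y})\,\Lambda(dx,dy),$$
*where the cube sampler has target $\nu_{x,y}$. If $\pi$ has independent components, so does $\nu_{x,y}$.*

*Proof.* For each $s$, the map $(x,y)\mapsto(z^s,z^{-s})$ preserves $\mu\times\mu$. Hence, for $\Phi\ge0$,
$$\int\sum_s\nu_{x,y}(s)\,\Phi(z^s,z^{-s})\,\Lambda(dx,dy)=\iint\Phi(x,y)\,\pi(x)p(x,y)\,\mu(dx)\mu(dy).$$
Thus $\Lambda$ is a probability. Moreover, we can generate a stationary state together with all $d$ candidates by drawing a box from $\Lambda$, drawing $s\sim\nu_{x,y}$, and taking $(z^s,z^{-s})$. Candidates may be drawn in advance even under composition, since $p_i$ depends only on a component that has not yet been updated.

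Given the box, the ratio in the block test is $w(-s)/w(s)$. At a vertex $t$ with $w(t)>0$, the ratio for component $i$ is $w(t')/w(t)$, where $t'$ is $t$ with its $i$th sign changed. Indeed, the factors $p_j$ with $j\ne i$ cancel. Vertices of weight zero are never entered. So, given the box, each sampler makes one stationary step of the corresponding cube sampler. The last claim follows from the definition of $w$. □

*Remark* 1. Viewing a Metropolis-Hastings move as an exchange of state and candidate is standard (Tierney, 1998). Sampling from a product of candidate sets appears in Neal (2003). Livingstone and Zanella (2022) contrast separate and joint sign changes in the design of proposals. Here the construction serves to represent all the samplers with one mixing measure.

Examples can also be transferred in the opposite direction.

**Lemma 3.** *Let $\pi=\prod_i\pi_i$ have atomless components. Let $\nu=\prod_i\nu_i$ be positive on $\{-1,1\}^d$, and let the $q_i$ be positive proposal matrices on $\{-1,1\}$. There are proposals $p_i$ and a map $s:\mathsf X\to\{-1,1\}^d$ that carries each stationary sampler for $(\pi,p)$ to the corresponding sampler for $(\nu,q)$. The proposals satisfy $p_i(x_i,\cdot)\ge\delta\pi_i$ for some $\delta>0$, and are state-independent if the $q_i$ are.*

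*Proof.* Choose $s_i:\mathsf X_i\to\{-1,1\}$ with law $\nu_i$ under $\pi_i$, and set
$$p_i(x_i,y_i)=q_i\big(s_i(x_i),s_i(y_i)\big)\,\frac{\pi_i(y_i)}{\nu_i(s_i(y_i))}.$$
The labels are proposed according to $q_i$, and every acceptance ratio equals its counterpart for $(\nu,q)$. □

*Remark* 2. Any strict inequality between cube forms for such a $\nu$ can therefore be reproduced for $\pi$. Let $q_i$ change the sign with probability $1-\zeta$. These proposals are symmetric, so the forms are polynomials in $\zeta$, and the inequality persists for small $\zeta>0$. The resulting Metropolis-Hastings kernels $P_{block}$ and $P_{comp}$ dominate $\delta^d\pi$ and are uniformly ergodic.

### 2.2 Barker's rule

We first identify the largest acceptance rule for which the guideline is exactly true.

**Theorem 1.** *Suppose $\pi$ has independent components. For all proposals and all $g\in L^2(\pi)$,*
$$\sigma^2(g,P^B_{comp})\le\sigma^2(g,P^B_{block}).$$
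*Conversely, suppose the components are also atomless and $a(r)>r/(1+r)$ for some $r$. Then there are proposals and a function $g$ with $\sigma^2(g,P^a_{comp})>\sigma^2(g,P^a_{block})$.*

*Proof.* On the cube with a product target $\nu$, Barker's update of component $i$ redraws $s_i$ from $\nu_i$. A sweep is thus an independent draw from $\nu$. Barker's block update redraws $s$ from $\nu$ conditioned on the pair $\{s,-s\}$. Therefore
$$\mathcal D^B_{block}(f)=E_\nu\operatorname{Var}_\nu(f\mid\{s,-s\})\le\operatorname{Var}_\nu f=\mathcal D^B_{comp}(f).\tag{2}$$
Lemmas 2 and 1 give the first claim.

For the converse, give the values $(+,+)$, $(-,+)$, $(+,-)$, $(-,-)$ of $(s_1,s_2)$ the weights $1$, $\eta$, $r\eta$, $r\eta^2$, and let the other signs be independent and fair. We omit the normalizing constant. Let $f$ equal $r$ at $(-,+)$, $-1$ at $(+,-)$, and zero otherwise. Then
$$\|f\|^2=\eta r(1+r),\qquad \mathcal D^a_{block}(f)=\eta\,a(r)(1+r)^2 .$$
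A sweep moves from $(-,+)$ to $(+,-)$ with probability at most $a(r\eta)\le r\eta$. This move and its reversal give the only negative terms of $\langle f,P^a_{comp}f\rangle$, so
$$\mathcal D^a_{comp}(f)=\|f\|^2-\langle f,P^a_{comp}f\rangle\le\eta r(1+r)+2r^2\eta^2 .$$
For small $\eta$ this is less than $\mathcal D^a_{block}(f)$. Apply Remark 2 and Lemma 1. □

### 2.3 Simple mixing and the component-wise independence sampler

We return to the Metropolis-Hastings rule. Call $P_i$ *positive* if $\langle h,P_ih\rangle\ge0$ for all $h$.

For independent components, state-independent proposals and normal random walk proposals both give positive updates (Liu, 1996; Baxendale, 2005). To see this, note that rejections contribute a nonnegative term to $\langle h,P_ih\rangle$. In the two cases, accepted moves have the respective joint densities
$$\pi_i(x_i)\pi_i(y_i)\min\left\{\frac{p_i(x_i)}{\pi_i(x_i)},\frac{p_i(y_i)}{\pi_i(y_i)}\right\}\quad\text{and}\quad p_i(x_i-y_i)\min\{\pi_i(x_i),\pi_i(y_i)\}.$$
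Both are positive semidefinite kernels.

**Theorem 2.** *Suppose $\pi$ has independent components. Then $K_{mix}(\pi)\le2$. If every $P_i$ is positive, as it is for the CWIS, then also*
$$v(g,P_{comp})\le2\,v(g,P_{block})\quad\text{for all }g\in L^2(\pi).\tag{3}$$
*If the components are atomless, neither constant can be lowered, even among state-independent proposals for which $\pi/p$ is bounded.*

*Proof.* We use the inequalities $r/(1+r)\le\min\{1,r\}\le2r/(1+r)$, as in Łatuszyński and Roberts (2013). Together with (2) and Lemma 2 they give
$$\mathcal E_{block}\le2\mathcal E^B_{block}\le2\mathcal E^B_{comp},\qquad \mathcal E^B_i\le\mathcal E_i .\tag{4}$$
On the cube, $\mathcal D^B_i(f)$ is the mean conditional variance of $f$ given all signs but the $i$th. The Efron-Stein inequality therefore reads $\mathcal D^B_{comp}\le\sum_i\mathcal D^B_i$. By Lemma 2 and (4), $\mathcal E_{block}\le2\sum_i\mathcal E_i$, so $K_{mix}(\pi)\le2$.

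Now regard $P_i$ and $P^B_i$ as operators on $L^2(\pi_i)$. Positivity and (4) give $0\preceq P_i\preceq P^B_i$. Replacing one factor at a time shows that $\bigotimes_iP_i\preceq\bigotimes_iP^B_i$, that is, $\mathcal E^B_{comp}\le\mathcal E_{comp}$. Then (3) follows from (4) and Lemma 1.

For sharpness, take $0<u<1/2$. For $i=1,2$ let $\nu_i(+)=1-u$, and propose $+$ with probability $u$ regardless of the state. For $i>2$ let target and proposal both be uniform. Put $f=s_1-s_2$.

Each of the first two updates moves from $-$ to $+$ with probability $u$, and back with probability $u^2/(1-u)$. Hence
$$\mathcal E_{comp}(f)=\sum_i\mathcal E_i(f)=\frac{u}{1-u}\operatorname{Var}f .$$
Under the block sampler, accepted candidates contribute zero to $P_{block}f$ by symmetry. From $(+,-)$ or $(-,+)$, only the candidate $(-,-)$ can be rejected, and the total rejection probability is $(1-u)^2-u^2=1-2u$. Thus $P_{block}f=(1-2u)f$ and $\mathcal E_{block}(f)=2u\operatorname{Var}f$. The ratio of the forms is $2(1-u)$. Apply Lemmas 3 and 1 with $u$ small. □

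*Remark* 3. In this example the ratio of the asymptotic variances themselves is $(2-3u)/(1-u)$, which also tends to 2. The MHIS wins by moving directly between $(+,-)$ and $(-,+)$.

### 2.4 General composition

Without positivity, composition behaves quite differently from simple mixing.

**Theorem 3.** *If $\pi$ has independent components, then $K_{comp}(\pi)\le2\sqrt d+4$. If they are also atomless, then $K_{comp}(\pi)>\sqrt d/4$. In that case there are proposals making both chains uniformly ergodic, and a function $g$, such that*
$$\sigma^2(g,P_{comp})>\tfrac14\sqrt d\;\sigma^2(g,P_{block}).$$

*Proof.* See Appendix A. □

*Remark* 4. The loss arises when two eigenvalues near $-1$ multiply to give a slow mode of the sweep. Passing to Barker's rule can only worsen each component chain in the Peskun order. Yet it removes the dependence on $d$ for the sweep, since (4) gives $v(g,P^B_{comp})\le2\,v(g,P_{block})$ for all proposals.

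## 3 Dependent components

For $i\ne j$ define
$$\varepsilon_{ij}=\inf\frac{\pi(x)\pi(y)}{\pi(x')\pi(y')},$$
where $x$ and $y$ agree outside $\{i,j\}$, and $x',y'$ arise from them by exchanging the $i$th entries. When $d=2$, $\varepsilon=\varepsilon_{12}$ is the cross-ratio constant that Neath and Jones (2009, Theorem 3 and Section 4.1.2) use to establish uniform ergodicity of the CWIS. Let $\rho$ be the largest eigenvalue of the symmetric matrix with zero diagonal and off-diagonal entries
$$c_{ij}=\frac{1-\sqrt{\varepsilon_{ij}}}{1+\sqrt{\varepsilon_{ij}}}.$$

**Theorem 4.** *If $\rho<1$, then $K_{mix}(\pi)\le2/(1-\rho)$.*

*Proof.* Fix a box. If $p_i(x_i,y_i)p_i(y_i,x_i)=0$ for some $i$, then $w(s)w(-s)=0$ for all $s$, and $\mathcal D_{block}=0$. Otherwise $\nu=\nu_{x,y}$ is positive, and the proposal factors cancel from its cross ratios. Changing $s_j$ then multiplies the conditional odds of $s_i$ by a factor between $\varepsilon_{ij}$ and $1/\varepsilon_{ij}$. It therefore changes the conditional probability by at most $c_{ij}$.

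We need the Poincaré inequality under Dobrushin's condition (Wu, 2006), and recall its proof on the cube. Let $E_i$ be conditional expectation given all signs but the $i$th. Let $\gamma$ be the least nonzero eigenvalue of $\sum_i(I-E_i)$, with eigenfunction $\phi$. Write $\Delta_j$ for the largest change in $\phi$ caused by changing $s_j$. The corresponding change in $E_i\phi$ is zero if $i=j$, and at most $\Delta_j+c_{ij}\Delta_i$ otherwise. Since $\sum_iE_i\phi=(d-\gamma)\phi$,
$$(d-\gamma)\Delta_j\le(d-1)\Delta_j+\sum_ic_{ij}\Delta_i .$$
Multiplying by $\Delta_j$ and summing gives $\gamma\ge1-\rho$. Consequently
$$\mathcal D_{block}(f)\le2\operatorname{Var}_\nu f\le\frac2{1-\rho}\sum_i\mathcal D^B_i(f)\le\frac2{1-\rho}\sum_i\mathcal D_i(f).$$
Apply Lemmas 2 and 1. □

With two components the constant can be found exactly.

**Theorem 5.** *Let $d=2$. Then $K_{mix}(\pi)\le\max\{2,\varepsilon^{-1/2}\}$. Equality holds if $\mathsf X_1$ and $\mathsf X_2$ are open and $\pi$ is a continuous Lebesgue density. For such targets, $K_{mix}(\pi)$ is finite if and only if $\varepsilon>0$.*

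*Proof.* As above, we need only consider boxes with positive weights. Number the vertices of the square $1,2,3,4$ cyclically. Up to a common factor, $\mathcal D_{block}$ is the sum of $\min\{w_k,w_l\}(f_k-f_l)^2$ over the two diagonals, and $\mathcal D_1+\mathcal D_2$ is the same sum over the four sides. Write
$$\min\{w_k,w_l\}=\int_0^\infty I(w_k>t,\ w_l>t)\,dt .$$

Suppose no level set $\{w>t\}$ consists of exactly two opposite vertices. Each diagonal within a level set is then joined by two sides within that set. We use $(f_2-f_4)^2\le2\{(f_2-f_1)^2+(f_1-f_4)^2\}$ when the set has three vertices. When it has four, the sum of the squared diagonals is at most the sum of the squared sides. Integrating gives $\mathcal D_{block}\le2(\mathcal D_1+\mathcal D_2)$.

Otherwise we may assume $\min\{w_2,w_4\}>w_1\ge w_3$. With $\bar f=(f_2+f_4)/2$, the sum over sides is
$$\frac{w_1+w_3}2(f_2-f_4)^2+2w_1(f_1-\bar f)^2+2w_3(f_3-\bar f)^2\ \ge\ \sqrt{w_1w_3}\,(f_2-f_4)^2+w_3(f_1-f_3)^2 .$$
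Since $w_1w_3\ge\varepsilon w_2w_4$ and $\varepsilon\le1$, this is at least $\sqrt\varepsilon$ times the sum over diagonals. Lemmas 2 and 1 give the upper bound.

For equality, choose distinct points $x_i^+,x_i^-\in\mathsf X_i$. Surround them with disjoint balls $U_i^\pm$ of volumes $tu_i^\pm$, where $t$ is small. From $U_i^\pm$ propose uniformly on $U_i^\mp$, and from other points use any fixed density. Let $h=f(s)$ on $U_1^{s_1}\times U_2^{s_2}$, and $h=0$ elsewhere.

No move leaves the union of these four cells, so by reversibility none enters it. By continuity, as $t\to0$ the forms $t^{-2}\mathcal E_{block}(h)$ and $t^{-2}(\mathcal E_1+\mathcal E_2)(h)$ converge to the sums over diagonals and sides, with weights
$$w(s)=\pi(x_1^{s_1},x_2^{s_2})\,u_1^{s_1}u_2^{s_2}.$$
By varying the $u_i^\pm$ we obtain any positive weights for which $w_1w_3/(w_2w_4)$ equals the corresponding cross ratio $\varepsilon'$ of $\pi$.

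Take $w_2=w_4=1$, $f_2=-f_4=1$ and $f_1=f_3=0$. The limiting ratio of the forms is
$$\frac{2}{\min\{1,w_1\}+\min\{1,w_3\}},\qquad w_1w_3=\varepsilon' .$$
This tends to 2 as $w_1\to\infty$, and is at least $1/\sqrt{\varepsilon'}$ when $w_1=w_3$. Choose the points so that $\varepsilon'$ approaches $\varepsilon$, and apply Lemma 1. □

*Remark* 5. A bivariate normal target with any nonzero correlation has $\varepsilon=0$. Hence weak correlation alone places no bound on the advantage of blocking. The proposals in the proof give reducible chains, but this is inessential. Mixing them with a small multiple of a positive density restores irreducibility, and changes the forms of the bounded function $h$ as little as we wish.

## 4 Examples

### 4.1 Antithetic proposals for a normal target

The loss of order $\sqrt d$ also occurs with familiar proposals. Let $\pi$ be the standard normal density on $\mathbb R^d$ and propose
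$$y_i\sim \mathrm N(-x_i-\delta,\tau^2),\qquad\delta=d^{-1/2}.$$
This is a reflecting autoregressive proposal (Tierney, 1994) whose center is slightly wrong. It is symmetric. Put $Z=d^{-1/2}\sum_iX_i$ and $h=Z^2$. By dominated convergence, it suffices to evaluate the forms in the limit $\tau\to0$.

The block candidate sends $Z$ to $-Z-1$, so
$$\mathcal E_{block}(h)=\tfrac12E\big[(2Z+1)^2\min\{1,e^{-Z-1/2}\}\big].$$
This is a positive constant that does not depend on $d$.

Let $X'$ and $Z'$ denote the values after one sweep. The variables $D_i=X_i+X_i'$ are i.i.d. with mean zero. They equal $-\delta$ on acceptance and $2X_i$ on rejection, and rejection has conditional probability at most $\delta(|X_i|+1)$. Hence $ED_i^2$ and $ED_i^4$ are $O(\delta)$, and
$$E(Z'+Z)^4\le d^{-1}ED_1^4+3(ED_1^2)^2=O(d^{-1}).$$
Since $E(Z'-Z)^4\le48$, the Cauchy-Schwarz inequality gives $\mathcal E_{comp}(h)=O(d^{-1/2})$.

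By Lemma 1 there is thus a constant $c>0$ with the following property. For each large $d$ and all sufficiently small $\tau>0$, some $g$ satisfies $\sigma^2(g,P_{comp})>c\sqrt d\,\sigma^2(g,P_{block})$.

### 4.2 A logit-normal GLMM

Consider the generalized linear mixed model (GLMM) of Neath and Jones (2009, Section 4.2). The target is the conditional law of $d$ random intercepts given Bernoulli responses, and it has independent components. Each candidate is drawn from the normal law of the random effects.

Theorem 2 applies. The MHIS is itself positive, so $\operatorname{Var}_\pi g\le\sigma^2(g,P_{block})$. It follows that
$$\sigma^2(g,P_{comp})\le2\sigma^2(g,P_{block})+\operatorname{Var}_\pi g\le3\sigma^2(g,P_{block}).\tag{5}$$
This holds for every data set, every number of groups and every $g\in L^2(\pi)$, including the complete-data log-likelihood used in Monte Carlo EM. We do not know whether the term $\operatorname{Var}_\pi g$ in (5) can be dropped for all state-independent proposals.

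There is no such bound in the other direction. Suppose all groups have the same data. The acceptance rate of the MHIS is
$$\iint\min\{\pi(x)p(y),\pi(y)p(x)\}\,dx\,dy\le\Big(\int\sqrt{\pi_1p_1}\Big)^{2d},$$
which decays exponentially because $\pi_1\ne p_1$. Let $g$ be a fixed bounded function of the first component with positive variance. By (1), $v(g,P_{block})\ge2(\operatorname{Var}_\pi g)^2/\mathcal E_{block}(g)$, which grows exponentially in $d$. In contrast, $v(g,P_{comp})$ does not depend on $d$, and it is finite because $\pi_1/p_1$ is bounded.

## A Proof of Theorem 3

By Lemmas 1 and 2 and Remark 2, it is enough to work on the cube with a product target $\nu$. We show that $\mathcal D_{block}\le(2\sqrt d+4)\mathcal D_{comp}$ always, and that $\mathcal D_{block}(f)>\frac14\sqrt d\,\mathcal D_{comp}(f)$ for some positive $\nu$ and some $f$.

Put $M(s)=\min\{\nu(s),\nu(-s)\}$, so that
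$$\mathcal D_{block}(f)=\tfrac12\sum_sM(s)\{f(s)-f(-s)\}^2\le2E_\nu f^2 .\tag{6}$$
If some $\nu_i$ is degenerate, then $M=0$ and there is nothing to prove. Otherwise, after relabeling signs,
$$\nu_i(s_i)=\frac{e^{b_is_i}}{2\cosh b_i},\qquad b_i\ge0 .$$
The $i$th update moves from $-1$ to $1$ with probability one, and back with probability $e^{-2b_i}$. Its nontrivial eigenvalue is $-e^{-2b_i}$, with normalized eigenfunction $(s_i-\tanh b_i)\cosh b_i$.

Expand $f$ in products of these eigenfunctions, with coefficients $\hat f_S$ for $S\subseteq\{1,\ldots,d\}$. Writing $b(S)=\sum_{i\in S}b_i$, we have
$$\mathcal D_{comp}(f)=\sum_S\{1-(-1)^{|S|}e^{-2b(S)}\}\,\hat f_S^2 .\tag{7}$$

**The upper bound.** Call $S$ *slow* if $|S|$ is even and $b(S)\le2/5$. Write $f=f_0+f_1$, where $f_0$ collects the slow terms. Every other weight in (7) is at least $1-e^{-4/5}>1/2$. So (6) gives
$$\mathcal D_{block}(f_1)\le4\,\mathcal D_{comp}(f_1).\tag{8}$$

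On the slow part, changing all signs acts as a translation. Define the even polynomial
$$F(u)=\sum_{S\text{ slow}}\hat f_S\prod_{i\in S}u_i\cosh b_i .$$
It involves only indices in $J=\{i:b_i\le2/5\}$. For $-1\le t\le1$, let $m(t)$ be the vector with entries $\tanh(tb_i)$. Then $f_0(s)=F(s-m(1))$ and, because $F$ is even, $f_0(-s)=F(s-m(-1))$. Therefore
$$f_0(-s)-f_0(s)=\int_{-1}^1H_t(s)\,dt,\qquad H_t(s)=\sum_{i\in J}\frac{b_i}{\cosh^2(tb_i)}\,\partial_iF(s-m(t)).\tag{9}$$

Let $\nu^t$ be the product measure with parameters $tb_i$. Under $\nu^t$, the entries of $s-m(t)$ are independent and centered, with variances $\cosh^{-2}(tb_i)$. The Cauchy-Schwarz inequality and orthogonality give
$$\begin{aligned}
E_{\nu^t}H_t^2&\le b(J)\sum_{i\in J}\frac{b_i}{\cosh^2(tb_i)}\,E_{\nu^t}\big[\{\partial_iF(s-m(t))\}^2\big]\\
&=b(J)\sum_{S\text{ slow}}b(S)\,\hat f_S^2\prod_{j\in S}\frac{\cosh^2b_j}{\cosh^2(tb_j)}\\
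&\le b(J)\sum_{S\text{ slow}}b(S)\cosh^2(b(S))\,\hat f_S^2 .
\end{aligned}$$
The function $x\cosh^2x/(1-e^{-2x})$ increases on $(0,\infty)$ and is less than $0.9$ at $x=2/5$. Put
$$\theta=\frac{0.81}{4}\sum_{i\in J}b_i^2 ,$$
so that $0.9\,b(J)\le2\sqrt{d\theta}$. Comparing with (7), we obtain
$$E_{\nu^t}H_t^2\le2\sqrt{d\theta}\;\mathcal D_{comp}(f_0).\tag{10}$$

When $\theta$ is large, block moves are rarely accepted, and this compensates for the factor $\sqrt\theta$. Since $-|b\cdot s|\le t\,b\cdot s$,
$$M(s)=\frac{e^{-|b\cdot s|}}{\prod_i2\cosh b_i}\le\nu^t(s)\prod_i\frac{\cosh(tb_i)}{\cosh b_i}.$$
Every factor in the last product is at most one. Since $\tanh x\ge0.81x$ on $[0,2/5]$, a factor with $i\in J$ satisfies
$$\frac{\cosh(tb_i)}{\cosh b_i}=\exp\Big\{-\int_{|t|b_i}^{b_i}\tanh x\,dx\Big\}\le\exp\Big\{-\frac{0.81}2\,b_i^2(1-|t|)\Big\}.$$
Hence
$$M(s)\le e^{-2\theta(1-|t|)}\,\nu^t(s).\tag{11}$$

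If $\theta=0$, then $H_t=0$ and $\mathcal D_{block}(f_0)=0$. If $\theta>0$, the inequality $\tanh(\theta/2)\le\theta/2$ gives
$$\int_{-1}^1e^{-\theta(1-|t|)}\,dt=\frac{2(1-e^{-\theta})}{\theta}\le\frac2{1+\theta/2}\le\frac2{\sqrt{1+\theta}} .$$
Apply Minkowski's inequality in $L^2(M)$ to (9), and use (10) and (11). The result is
$$\mathcal D_{block}(f_0)\le\frac12\cdot\frac4{1+\theta}\cdot2\sqrt{d\theta}\;\mathcal D_{comp}(f_0)\le2\sqrt d\;\mathcal D_{comp}(f_0).\tag{12}$$

Finally, $\mathcal D_{block}^{1/2}$ is a seminorm, and $\mathcal D_{comp}(f)=\mathcal D_{comp}(f_0)+\mathcal D_{comp}(f_1)$ by (7). Combining (8) and (12) by the Cauchy-Schwarz inequality yields
$$\mathcal D_{block}(f)\le(2\sqrt d+4)\,\mathcal D_{comp}(f).$$

**The lower bound.** Put $n=d-1$ and $\beta=1/(2\sqrt n)$. Let $s_1,\ldots,s_n$ have mean $\beta$, let $s_d$ be fair, and take
$$f(s)=s_d\sum_{i=1}^n(s_i-\beta).$$
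This is an eigenfunction of the sweep, with eigenvalue $(1-\beta)/(1+\beta)$ and variance $n(1-\beta^2)$. Thus
$$\mathcal D_{comp}(f)=2n\beta(1-\beta).$$
Also $f(-s)-f(s)=2n\beta s_d$, so $\mathcal D_{block}(f)=2n^2\beta^2\sum_sM(s)$.

The Hellinger affinity of $\nu$ and its reflection is $\sum_s\sqrt{\nu(s)\nu(-s)}=(1-\beta^2)^{n/2}$. Le Cam's inequality bounds their total variation distance:
$$1-\sum_sM(s)\le\sqrt{1-(1-\beta^2)^n}\le\sqrt n\,\beta=\tfrac12 .$$
Consequently
$$\frac{\mathcal D_{block}(f)}{\mathcal D_{comp}(f)}\ge\frac{\sqrt n}{4(1-\beta)}>\frac{\sqrt n+1/2}4>\frac{\sqrt d}4 .\qquad\square$$
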